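\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=magenta}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{Unbounded Markov Dynamic Programming with a Nonnegative Inverse: An Elementary Proof of Toda's Theorem}
\author{Claude}
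\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof from first principles of a theorem of Toda on additive dynamic programs driven by a finite Markov chain. If rewards are bounded relative to a weight function, and the matrix $B$ that bounds the discounted growth of the weight has spectral radius below one, then the Bellman operator is a Perov contraction with exactly one fixed point of finite weighted norm. The intermediate value theorem shows that $(I-B)^{-1}$ is nonnegative. Uniqueness then takes one matrix multiplication, and existence one pointwise supremum. The proof involves no matrix powers, Cauchy sequences, or contraction principle. For optimal savings with utility of at most linear growth, the same method weakens Toda's spectral condition.

\medskip

\textbf{Keywords:} Bellman equation, nonnegative inverse, optimal savings, Perov contraction, spectral radius, weighted supremum norm.
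\end{abstract}

\section{Introduction}

A standard way to solve a Bellman equation with unbounded rewards, going back to Lippman \cite{Lippman} and Wessels \cite{Wessels}, is to measure functions against a positive weight $\kappa$. If the expected discounted weight shrinks by a fixed factor in every state, the Bellman operator $T$ is a contraction in the weighted supremum norm. Toda \cite[Theorem 3]{Toda2024} showed that, when shocks follow a finite Markov chain, the weight need not shrink in every state. It is enough that a nonnegative matrix $B$, which records the discounted growth of $\kappa$ along each transition, has spectral radius $\rho(B)<1$.

There are three established routes to this result. Toda checks a matrix version of Blackwell's conditions and applies the fixed point theorem of Perov \cite{Perov}, a proof of which is in \cite[Appendix A]{Toda2021}. One may instead show that some iterate of $T$ is a contraction, as in Stachurski and Zhang \cite{SZ} and Peng, Stachurski, and Yeh \cite[Example 2.2 and Lemma 2.4]{PSY}. Finally, one may change the norm so that $T$ itself is a contraction; see \'Cwiszewski and Kryszewski \cite[Section 2]{CK} for this classical device and its history, and \cite[Lemma 3.6]{PSY} for its use in dynamic programming. All three routes rest on the same facts: the powers of $B$ decay geometrically (by the Gelfand formula or the Jordan form), the function space is complete, and the iterates of a contraction form a Cauchy sequence whose limit is a fixed point.

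This paper proves Toda's theorem in full without any of these facts. With $d$ the vector of weighted distances and $m$ the vector of reward bounds, the definition of $T$ gives
\begin{equation*}
d(Tv_1,Tv_2)\le Bd(v_1,v_2),\qquad d(Tv,0)\le m+Bd(v,0).
\end{equation*}
Instead of iterating these inequalities, I solve them, using $(I-B)^{-1}\ge 0$. The first then says that any two fixed points coincide. The second says that $T$ preserves an explicit interval of functions, in which the largest $v$ with $v\le Tv$ is a fixed point. The nonnegativity of $(I-B)^{-1}$ comes straight from the definition of the spectral radius, by following $(I-tB)^{-1}$ from $t=0$ to $t=1$.

The ingredients are old. The supremum argument is that of Knaster and Tarski \cite{Tarski}, and Kamihigashi \cite{Kamihigashi,KamihigashiExpo} applied it to deterministic Bellman equations for which an invariant interval is given. Obtaining an invariant set from a majorizing equation is an idea of Kantorovich \cite{Kantorovich}; see Precup \cite{Precup} for the use of $(I-B)^{-1}\ge 0$ in estimates for operator systems. The contribution here is to combine them into a proof that needs nothing beyond Cramer's rule, the intermediate value theorem, and suprema of real numbers. It consists of Lemmas \ref{lem:inverse} and \ref{lem:sup} and the proof of Theorem \ref{thm:main}. Afterwards I recover the convergence rate of value iteration and apply the method to optimal savings.

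\section{Two elementary lemmas}\label{sec:lemmas}

Inequalities between vectors, matrices, or functions are understood entry by entry, and $b\gg 0$ means that every entry of $b$ is positive. The spectral radius $\rho(B)$ of a real square matrix $B$ is the largest modulus of its eigenvalues. A map $T$ between sets of functions is \emph{monotone} if $v_1\le v_2$ implies $Tv_1\le Tv_2$.

\begin{lem}\label{lem:inverse}
If $B\ge 0$ and $\rho(B)<1$, then $(I-B)^{-1}$ exists and is nonnegative.
\end{lem}

\begin{proof}
For $t\in[0,1]$ the matrix $I-tB$ is invertible, because $1$ is not an eigenvalue of $tB$. Fix $b\gg 0$ and let $h(t)=(I-tB)^{-1}b$, which is continuous in $t$ by Cramer's rule. The smallest entry of $h(t)$ is never zero, since $h(t)\ge 0$ forces
\begin{equation*}
h(t)=b+tBh(t)\ge b\gg 0.
\end{equation*}
It is positive at $t=0$, hence also at $t=1$ by the intermediate value theorem. Thus $(I-B)^{-1}b\gg 0$ for all $b\gg 0$. Now let $b$ tend to each coordinate vector.
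\end{proof}

\begin{lem}[Knaster--Tarski]\label{lem:sup}
Let $\varphi$ be a nonnegative real function on a set, and let $\sW$ consist of all real functions $v$ on that set with $\abs{v}\le\varphi$. Every monotone map $T:\sW\to\sW$ has a fixed point.
\end{lem}

\begin{proof}
The set $S=\set{v\in\sW:v\le Tv}$ contains $-\varphi$, so it has a pointwise supremum $v^*\in\sW$. Each $v\in S$ satisfies $v\le Tv\le Tv^*$, so $v^*\le Tv^*$. Applying $T$ to this inequality shows that $Tv^*\in S$, so $Tv^*\le v^*$.
\end{proof}

\begin{rem*}
Neither lemma is new. Lemma \ref{lem:inverse} is the nonnegativity of the Leontief inverse, usually deduced from the convergence of the Neumann series $\sum_k B^k$; see \cite[Ch.~6]{BP}. Propagating positivity along a path is a familiar device as well, and Koshkin \cite{Koshkin} gives a related argument for inverse positivity. Lemma \ref{lem:sup} and its proof are a special case of \cite[Theorem 1]{Tarski}.
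\end{rem*}

\section{Unbounded Markov dynamic programming}

\subsection{Additive Markov dynamic program}

We work in the setting of \cite[Section 3]{Toda2024}. An \emph{additive Markov dynamic program} has the following data.
\begin{itemize}
\item A state is a pair $(x,z)\in\sX\times\sZ$, where $\sX$ is any nonempty set and $\sZ=\set{1,\dots,Z}$. The shock $z$ moves according to a stochastic matrix $P$.
\item At $(x,z)$, an action $a$ is chosen from a nonempty subset $\Gamma(x,z)$ of a set $\sA$. It earns the reward $r(x,z,a)\in[-\infty,\infty)$.
\item If the next shock is $z'$, then $x$ moves to $g(x,z,z',a)\in\sX$, and the future is discounted by the factor $\beta(z,z')\ge 0$.
\end{itemize}
For $v:\sX\times\sZ\to\R$, the \emph{aggregator} $H$ and the \emph{Bellman operator} $T$ are
\begin{align*}
H(x,z,a,v)&\coloneqq r(x,z,a)+\sum_{z'\in\sZ}P(z,z')\beta(z,z')v(g(x,z,z',a),z'),\\
(Tv)(x,z)&\coloneqq\sup_{a\in\Gamma(x,z)}H(x,z,a,v).
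\end{align*}
The operator $T$ is monotone because $P$ and $\beta$ are nonnegative. A fixed point of $T$ is called a \emph{value function}.

\subsection{Existence and uniqueness in the weighted space}

Fix a weight $\kappa:\sX\times\sZ\to(0,\infty)$, and let $\sV$ be the space of all $v:\sX\times\sZ\to\R$ for which $v/\kappa$ is bounded. The distance between $v_1,v_2\in\sV$ is the vector $d(v_1,v_2)\in\R_+^Z$ with entries
\begin{equation*}
d_z(v_1,v_2)\coloneqq\sup_{x\in\sX}\frac{\abs{v_1(x,z)-v_2(x,z)}}{\kappa(x,z)}.
\end{equation*}
Taking the weight $1$ in place of $\kappa$ gives the space $(b\sX)^Z$ of bounded functions, with its own vector distance. A self map $F$ of either space is a \emph{Perov contraction with coefficient matrix} $B\ge 0$ if $\rho(B)<1$ and $d(Fv_1,Fv_2)\le Bd(v_1,v_2)$ for all $v_1,v_2$. The \emph{scaled Bellman operator} is $\tilde{T}\tilde{v}\coloneqq T(\kappa\tilde{v})/\kappa$.

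The size of the rewards and the discounted growth of the weight are measured by
\begin{align}
m_z&\coloneqq\sup_{x\in\sX}\sup_{a\in\Gamma(x,z)}\frac{\abs{r(x,z,a)}}{\kappa(x,z)},\label{eq:m}\\
B(z,z')&\coloneqq P(z,z')\beta(z,z')\sup_{x\in\sX}\sup_{a\in\Gamma(x,z)}\frac{\kappa(g(x,z,z',a),z')}{\kappa(x,z)},\label{eq:B}
\end{align}
where $0\cdot\infty=0$. We can now state and prove the theorem.

\begin{thm}[Toda {\cite[Theorem 3]{Toda2024}}]\label{thm:main}
Consider an additive Markov dynamic program with weight $\kappa$. If $m$ and $B$ in \eqref{eq:m} and \eqref{eq:B} have finite entries and $\rho(B)<1$, then
\begin{enumerate}
\item $T$ on $\sV$ and $\tilde{T}$ on $(b\sX)^Z$ are Perov contractions with coefficient matrix $B$;
\item there is exactly one value function $v^*$ in $\sV$, and $v^*/\kappa$ is the only fixed point of $\tilde{T}$ in $(b\sX)^Z$.
\end{enumerate}
\end{thm}

\begin{proof}
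The bijection $v\mapsto v/\kappa$ from $\sV$ to $(b\sX)^Z$ preserves distances and carries $T$ to $\tilde{T}$, so only $T$ needs to be considered.

(i) For $v_1,v_2\in\sV$ and $a\in\Gamma(x,z)$, the definitions of $d$ and $B$ give
\begin{align}
&\abs{H(x,z,a,v_1)-H(x,z,a,v_2)}\notag\\
&\qquad\le\sum_{z'\in\sZ}P(z,z')\beta(z,z')\kappa(g(x,z,z',a),z')\,d_{z'}(v_1,v_2)\notag\\
&\qquad\le\kappa(x,z)\,(Bd(v_1,v_2))_z.\label{eq:H}
\end{align}
Since $\abs{H(x,z,a,0)}\le\kappa(x,z)m_z$, the case $(v_1,v_2)=(v,0)$ shows that $Tv\in\sV$ for every $v\in\sV$, with
\begin{equation}
d(Tv,0)\le m+Bd(v,0).\label{eq:growth}
\end{equation}
The bound in \eqref{eq:H} does not depend on $a$, so it also bounds the difference of the two suprema over $a$. Hence
\begin{equation}
d(Tv_1,Tv_2)\le Bd(v_1,v_2).\label{eq:perov}
\end{equation}

(ii) By Lemma \ref{lem:inverse}, $(I-B)^{-1}\ge 0$. If $v_1,v_2\in\sV$ are fixed points, then \eqref{eq:perov} reads $(I-B)d(v_1,v_2)\le 0$. Multiplying by $(I-B)^{-1}$ gives $d(v_1,v_2)\le 0$, so $v_1=v_2$.

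For existence, let $h=(I-B)^{-1}m\ge 0$. If $d(v,0)\le h$, then \eqref{eq:growth} gives $d(Tv,0)\le m+Bh=h$. Thus Lemma \ref{lem:sup} applies with $\varphi(x,z)=\kappa(x,z)h_z$ and yields a fixed point in $\sV$.
\end{proof}

\subsection{Discussion}

Of the earlier routes, the change of norm is the shortest and the closest to this one. In the form given in \cite[Theorem 2.6 and Proposition 2.10]{CK}, it first obtains $(I-B)^{-1}\ge 0$ from the Neumann series. It then builds a second norm from the vector $(I-B)^{-1}\one$, where $\one=(1,\dots,1)$, and extracts a scalar modulus below one. To finish, one checks completeness and invokes Banach's theorem. The proof above needs only the conclusion of the first step, and reaches it without the series. After that, uniqueness is immediate and existence costs the three sentences that prove Lemma \ref{lem:sup}. There is no second norm or modulus, and no sequence of functions whose convergence has to be shown, either in the proof or inside a quoted theorem.

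The saving comes from using more of the structure of the problem: $T$ is monotone, and intervals in $\sV$ are closed under pointwise suprema. For the same reason, the argument does not prove Perov's theorem for general vector-valued metric spaces.

Perov's theorem also gives the convergence of value iteration. This is not part of Theorem \ref{thm:main}, but Lemma \ref{lem:inverse} recovers it at the same rate.

\begin{cor}\label{cor:rate}
Under the hypotheses of Theorem \ref{thm:main}, let $v\in\sV$ and $\theta\in(\rho(B),1)$. Then, for all $k\ge 0$,
\begin{equation*}
d(T^kv,v^*)\le\theta^k(I-B/\theta)^{-1}d(v,v^*).
\end{equation*}
\end{cor}

\begin{proof}
By Lemma \ref{lem:inverse}, $e\coloneqq(I-B/\theta)^{-1}d(v,v^*)$ is nonnegative. From $e=d(v,v^*)+Be/\theta$ we get $d(v,v^*)\le e$ and $Be\le\theta e$. Induction on $k$, using \eqref{eq:perov} and $Tv^*=v^*$, gives $d(T^kv,v^*)\le\theta^ke$.
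\end{proof}

In particular, $v^*$ belongs to every nonempty closed subset of $\sV$ that $T$ maps into itself. The usual way of establishing continuity or concavity of the value function therefore remains available.

\section{Application: optimal savings}

The two lemmas can also be applied directly to the savings problem of \cite[Section 4]{Toda2024}. An agent with wealth $w\ge 0$ consumes $c\in[0,w]$ and obtains utility $u(c)$. When the shock moves from $z$ to $z'$, savings earn the gross return $R(z,z')\ge 0$ and the agent receives income $y(z')\ge 0$. Writing $w'=R(z,z')(w-c)+y(z')$, the Bellman operator is
\begin{equation}
(Tv)(w,z)=\sup_{0\le c\le w}\set{u(c)+\sum_{z'\in\sZ}P(z,z')\beta(z,z')v(w',z')}.\label{eq:savings}
\end{equation}
Define two nonnegative matrices by
\begin{equation*}
K(z,z')\coloneqq P(z,z')\beta(z,z'),\qquad L(z,z')\coloneqq K(z,z')R(z,z').
\end{equation*}

\begin{prop}\label{prop:savings}
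Suppose that $\abs{u(c)}\le M(c+1)$ for some constant $M$ and all $c\ge 0$, and that $\rho(K)<1$ and $\rho(L)<1$. Then $T$ in \eqref{eq:savings} has exactly one fixed point $v$ for which $v(w,z)/(w+1)$ is bounded.
\end{prop}

\begin{proof}
Let $Y$ be the diagonal matrix with entries $y(z)$. By Lemma \ref{lem:inverse}, the equations
\begin{equation*}
p=\one+Lp,\qquad q=\one+K(Yp+q)
\end{equation*}
have nonnegative solutions, and then $p,q\ge\one$. Put $\varphi(w,z)=p_zw+q_z$, so that $w+1\le\varphi(w,z)\le C(w+1)$, where $C$ is the largest entry of $p$ and $q$. Since $w'\le R(z,z')w+y(z')$, every feasible $c$ satisfies
\begin{equation}
\sum_{z'\in\sZ}K(z,z')\varphi(w',z')\le(Lp)_zw+(K(Yp+q))_z=\varphi(w,z)-(w+1).\label{eq:drift}
\end{equation}
Hence $\abs{v}\le M\varphi$ implies $\abs{Tv}\le M\varphi$, and Lemma \ref{lem:sup} gives a fixed point in the stated class. If $v_1,v_2$ are two such fixed points, then $\lambda\coloneqq\sup\abs{v_1-v_2}/\varphi$ is finite, and \eqref{eq:drift} gives
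\begin{equation*}
\abs{v_1-v_2}=\abs{Tv_1-Tv_2}\le\lambda(1-1/C)\varphi.
\end{equation*}
Therefore $\lambda\le\lambda(1-1/C)$, so $\lambda=0$.
\end{proof}

\begin{rem*}
Ma, Stachurski, and Toda \cite{MST} use this pair of spectral conditions in their study of the Euler equation. Proposition 4 of \cite{Toda2024} reaches the conclusion of Proposition \ref{prop:savings} when $u:[0,\infty)\to\R$ is increasing and concave and the entrywise maximum of $K$ and $L$ has spectral radius below one. Those hypotheses imply ours, because such a $u$ lies between $u(0)$ and an affine function, and the spectral radius is monotone on nonnegative matrices \cite[Section 8.1]{HJ}. The converse fails. Take $Z=2$, $P(z,z')=1/2$, $\beta(z,z')=0.9$, $R(z,1)=1.5$, and $R(z,2)=0.5$. Then $\rho(K)=\rho(L)=0.9$, while the entrywise maximum has spectral radius $1.125$.
\end{rem*}

\begin{thebibliography}{99}

\bibitem{BP}
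A. Berman and R. J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{CK}
A. \'Cwiszewski and W. Kryszewski. ``A Spectral Approach to Fixed Points in Product Spaces''. 2026. arXiv:2610.22666.

\bibitem{HJ}
R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}. 2nd ed. Cambridge University Press, 2013.

\bibitem{Kamihigashi}
T. Kamihigashi. ``Elementary Results on Solutions to the Bellman Equation of Dynamic Programming: Existence, Uniqueness, and Convergence''. \emph{Economic Theory} 56 (2014), 251--273.

\bibitem{KamihigashiExpo}
T. Kamihigashi. ``An Order-Theoretic Approach to Dynamic Programming: An Exposition''. RIEB Discussion Paper DP2013-29, Kobe University, 2013.

\bibitem{Kantorovich}
L. Kantorovich. ``The Method of Successive Approximations for Functional Equations''. \emph{Acta Mathematica} 71 (1939), 63--97.

\bibitem{Koshkin}
S. Koshkin. ``A Short Proof of the Arendt--Chernoff--Kato Theorem''. 2013. arXiv:1308.3263.

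\bibitem{Lippman}
S. A. Lippman. ``On Dynamic Programming with Unbounded Rewards''. \emph{Management Science} 21.11 (1975), 1225--1233.

\bibitem{MST}
Q. Ma, J. Stachurski, and A. A. Toda. ``The Income Fluctuation Problem and the Evolution of Wealth''. \emph{Journal of Economic Theory} 187 (2020), 105003.

\bibitem{PSY}
C. Peng, J. Stachurski, and C.-H. Yeh. ``A General Theory of Dynamic Programming under Long Run Discount Conditions''. 2026. arXiv:2612.38181.

\bibitem{Perov}
A. I. Perov. ``On the Cauchy Problem for a System of Ordinary Differential Equations'' (in Russian). \emph{Priblizhen. Metody Reshen. Differ. Uravn.} 2 (1964), 115--134.

\bibitem{Precup}
R. Precup. ``The Role of Matrices That Are Convergent to Zero in the Study of Semilinear Operator Systems''. \emph{Mathematical and Computer Modelling} 49.3--4 (2009), 703--708.

\bibitem{SZ}
J. Stachurski and J. Zhang. ``Dynamic Programming with State-Dependent Discounting''. \emph{Journal of Economic Theory} 192 (2021), 105190.

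\bibitem{Tarski}
A. Tarski. ``A Lattice-Theoretical Fixpoint Theorem and Its Applications''. \emph{Pacific Journal of Mathematics} 5.2 (1955), 285--309.

\bibitem{Toda2021}
A. A. Toda. ``Perov's Contraction Principle and Dynamic Programming with Stochastic Discounting''. \emph{Operations Research Letters} 49.5 (2021), 815--819. arXiv:2103.14173.

\bibitem{Toda2024}
A. A. Toda. ``Unbounded Markov Dynamic Programming with Weighted Supremum Norm Perov Contractions''. \emph{Economic Theory Bulletin} (2024). DOI: 10.1007/s40505-024-00267-9. Results are numbered as in arXiv:2310.04593.

\bibitem{Wessels}
J. Wessels. ``Markov Programming by Successive Approximations with Respect to Weighted Supremum Norms''. \emph{Journal of Mathematical Analysis and Applications} 58.2 (1977), 326--335.

\end{thebibliography}

\end{document}
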